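# The optimal penalty in bounded isotonic regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bounded isotonic regression penalizes the range of a monotone fit. We ask how large the penalty should be and how much it gains. For uniform covariates in any fixed dimension $d$, and every monotone function whose distribution is doubling at its two extremes, we determine the optimal penalty up to constants by a deterministic equation in one variable. The answer is the same for in-sample and out-of-sample error. For functions with positive partial derivatives it is $n^{1/3}$ when $d=1$, $n^{1/4}(\log n)^{9/8}$ when $d=2$, and $n^{(d-1)/(2d)}$ when $d\ge3$, so it never reaches $\sqrt n$. For $d\geq3$ we also find the exact order of the reduction in squared error. Finally, we give a data-driven penalty that, on every partial order, does no worse than isotonic regression with prescribed probability. In the setting above with $d\ge3$, it recovers asymptotically all of the available gain.

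**MSC subject classifications:** Primary 62G08; secondary 62J07.

**Keywords and phrases:** Multivariate isotonic regression, range regularization, spiking, tuning parameter, lower layers.

## 1. Introduction

Least squares under a monotonicity constraint is among the oldest nonparametric methods [14]. We observe $y_i=\theta_i+\varepsilon_i$ for $i=1,\dots,n$, where $\theta_i=f(x_i)$ and the errors are independent $N(0,1)$ variables, independent of the covariates. Let $\mathcal M$ be the cone of vectors with $g_i\le g_j$ whenever $x_i\preceq x_j$. Isotonic regression is the projection $z$ of $y$ on $\mathcal M$. To limit its overfitting, Luss and Rosset [11] studied bounded isotonic regression (BIR),

$$g_\lambda=\arg\min_{g\in\mathcal M}\ \|y-g\|^2+2\lambda\,(\max_i g_i-\min_i g_i).$$

Our $\lambda$ is half of theirs. For $\lambda>0$ define $a_\lambda,b_\lambda$ by

$$\sum_i(a_\lambda-z_i)_+=\lambda=\sum_i(z_i-b_\lambda)_+,\tag{1}$$

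and extend them to $\lambda=0$ by continuity. Then $a_\lambda<b_\lambda$ exactly when $\lambda<\lambda_{\max}=\sum_i(z_i-\bar y)_+$. Theorem 1 of [11] shows that on $[0,\lambda_{\max}]$ the fit $g_\lambda$ is $z$ clipped to $[a_\lambda,b_\lambda]$. Larger penalties give the constant $\bar y$, so we only consider this interval.

In their Section 4.1, Luss and Rosset track the best penalty as $n$ grows. They find that it is $o(n)$, but see no evidence that it outgrows $\sqrt n$, as a Lasso consistency theorem would require. This prompts two questions. What determines the size of the best penalty? And how much error does it remove?

Our main observation is that, for both questions, the noise acts up to constants like a deterministic bias. It raises the fit at a point by an amount that depends on the number of observations above the point, and lowers it by an amount that depends on the number below. The best penalty has the order of the mass that must be clipped from these biased functions to restore the true range. For $d\ge3$, the gain has the order of the squared norm of what is clipped. When $f$ has continuous positive partial derivatives on the closed cube, the penalty is as follows.

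| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Optimal penalty | $n^{1/3}$ | $n^{1/4}(\log n)^{9/8}$ | $n^{(d-1)/(2d)}$ |
| Usual Lasso prescription | $n^{1/2}$ | $n^{1/2}(\log n)^{3/4}$ | $n^{(d-1)/d}$ |

The second row is the order of the largest inner product of the noise with an upper set indicator. This is the level at which Lasso theory places the penalty [2].

Section 2 derives the general formula for the penalty. Section 3 treats the gain and works out explicit rates. In Section 4 we show that the gain can be realized from the data.

The closest earlier work concerns spiking, the inconsistency of monotone estimators at the boundary. Woodroofe and Sun [17] corrected it by penalization for densities, and Pal [12] for regression. Wu et al. [18] studied the range penalty in one and several dimensions, and related the optimal univariate penalty to the boundary derivatives. We therefore claim no novelty for the order $n^{1/3}$. Chen et al. [4] tuned the range by Stein's unbiased risk estimate and assessed the benefit by simulation. We know of no earlier result on the order of the optimal penalty, or of the gain at a nonconstant function, for $d\ge2$.

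The risk bounds for $z$ of Chatterjee et al. [3] and Han et al. [8] do not decide these questions, because the gain is typically of smaller order than the risk. We borrow from them the use of dyadic rectangles and antichains. We also use known discrepancy bounds for lower sets, stated in (6) below.

## 2. The optimal penalty for bounded isotonic regression

### 2.1. A deterministic equation for the penalty

In Sections 2 and 3, the $x_i$ are independent and uniform on $(0,1)^d$, ordered coordinatewise. After transforming each coordinate, this covers any independent continuous covariates. The function $f$ is fixed, bounded and nondecreasing, and $R=\sup f-\inf f$.

The two ends of the range are treated alike. At the upper end we reflect the cube and the design by $x\mapsto\mathbf 1-x$, so that the extreme corner is always the origin. Set

$$\Delta_+(x)=\sup f-f(\mathbf 1-x),\qquad \Delta_-(x)=f(x)-\inf f,\qquad m_\pm(s)=\operatorname{vol}\{\Delta_\pm\le s\}.$$

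Both $\Delta_\pm$ are nonnegative and nondecreasing. We drop the sign in statements that hold at either end. Our only further assumption is

$$m_\pm(2s)\le C\,m_\pm(s)\quad\text{for all }s>0.\tag{2}$$

This holds if $m_\pm(s)\asymp s^{p}\log^{q}(1/s)$ near zero, with exponents that may differ between the ends. It allows jumps, plateaus and irrelevant covariates.

In these two sections and the Appendix, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ may depend on $d$ and $f$. We write $A_n\lesssim_P B_n$ if $A_n/B_n$ is bounded in probability, and $\asymp_P$ if this holds both ways.

For $u>0$ let

$$\rho(u)=\begin{cases}u^{-1/2},&d=1,\\ u^{-1/2}(3+\log_+u)^{3/4},&d=2,\\ u^{-1/d},&d\ge3,\end{cases}\qquad G(u)=u\rho(u).$$

With $\kappa=1/\max(d,4)$ we have

$$a^{-1/2}\le\rho(au)/\rho(u)\le a^{-\kappa}\qquad(a\ge1).\tag{3}$$

Let $\pi(x)$ be the product of the coordinates of $x$. The bias mentioned in the Introduction is $\rho_n(x)=\rho(n\pi(x))$. Define

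$$F_\pm(s)=n\int(\rho_n+s-\Delta_\pm)_+\,dx,\qquad s\in\mathbb R.$$

These functions increase continuously and strictly from $0$ to $\infty$. Hence there is a unique pair $(s_n,\lambda_n)$ with

$$F_+(s_n)=F_-(-s_n)=\lambda_n.\tag{4}$$

The in-sample loss is $L(\lambda)=\|g_\lambda-\theta\|^2$. For the out-of-sample loss, let $\tilde z$ be any nondecreasing function on the cube that interpolates $z$. Let $\tilde g_\lambda$ be $\tilde z$ clipped to $[a_\lambda,b_\lambda]$, and put $\tilde L(\lambda)=n\int(\tilde g_\lambda-f)^2dx$.

**Theorem 1.** *Assume (2), and let $\lambda^*$ be any minimizer of $L$, or of $\tilde L$, over $[0,\lambda_{\max}]$. Then $\lambda^*\asymp_P\lambda_n$.*

The proof is in Section 2.3. We first compare $F$ with the mass actually clipped from $z$.

### 2.2. The overshoot of isotonic regression

Put $\xi=\varepsilon$ at the upper end and $\xi=-\varepsilon$ at the lower end. The letter $U$ denotes a lower set of the cube, in the coordinates of the end considered. We write $\#U$ for its number of design points, and $\xi(U)$ and $\Delta(U)$ for sums over those points. Define

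$$\Phi(s)=\max_U\ \{\xi(U)+s\,\#U-\Delta(U)\}.$$

The residuals $y-z$ have nonpositive sum over every upper set and zero sum over every level set of $z$ [14]. It follows that

$$\Phi_+(s)=\sum_i(z_i-\sup f+s)_+,\qquad \Phi_-(s)=\sum_i(\inf f+s-z_i)_+.\tag{5}$$

The maxima are attained at the reflection of $\{\tilde z>\sup f-s\}$ and at $\{\tilde z<\inf f+s\}$. We call this maximizing set $U_s$.

We use the following known bounds. For $N\ge1$ independent uniform points in a box $Q$ and independent random signs $e_i$,

$$\mathbb E\sup_U\sum_{x_i\in U}e_i\asymp G(N),\qquad \mathbb E\sup_U\Big|\#U-N\frac{\operatorname{vol}(U\cap Q)}{\operatorname{vol}Q}\Big|\lesssim G(N).\tag{6}$$

For $d=1$ these are classical. For $d=2$ they are the discrepancy form of the up-right matching theorem [15, 10, 13]. For $d\ge3$ the upper bounds come from the bracketing entropy of lower layers [5, 7], and the lower bound from an antichain of size of order $N^{1-1/d}$ [8].

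The first relation also holds with Gaussian multipliers. For the lower bound, apply Jensen's inequality to the $|\xi_i|$. For the upper bound, write $\xi_i=\operatorname{sign}(\xi_i)\int_0^\infty\mathbb I\{|\xi_i|>a\}\,da$ and use $G(N')\le G(N)\sqrt{N'/N}$ for $N'\le N$.

The density of $\pi(x)$ is $\log^{d-1}(1/r)/(d-1)!$ on $(0,1)$. In particular, $n\int\rho_n\lesssim G(n)$ and $F(-1)\lesssim\log^{d-1}n$. For $t\ge0$ and $K>0$ let

$$I_t(K)=n\int\rho_n\,\mathbb I\{K\rho_n\ge\Delta+t\}\,dx.$$

**Lemma 2.**

*(a) For $K'\ge K$ we have $I_t(K')\le(K'/K)^{1/\kappa}I_t(K)$. Hence $I_t(K)\asymp F(-t)$ for each fixed $K$, and $F(-4t)\asymp F(-t)$.*

*(b) For $s\ge0$ we have $F(s)\asymp F(0)+ns\,m(s)$.*

*(c) If some $x$ has $n\pi(x)\ge u$ and $\Delta(x)\le\rho(u)/2$, then*

$$F(0)\ge G(u)/2,\qquad n\int(\rho_n-\Delta)_+^2\ge u\rho(u)^2/4.$$

*For large $n$ this applies with $u=n^c$, for some $c>0$.*

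*Proof.* (a) Let $h^d=(K/K')^{1/\kappa}$. By (3), $\rho_n(hx)\ge(K'/K)\rho_n(x)$, while $\Delta(hx)\le\Delta(x)$. So $x\mapsto hx$ maps the region defining $I_t(K')$ into the region defining $I_t(K)$ and increases the integrand. This gives the inequality. The rest follows from $I_t(1/2)/2\le F(-t)\le I_t(1)\le I_{4t}(4)$.

(b) Clearly $F(s)\ge F(0)$ and $F(s)\ge ns\,m(s/2)/2$. Conversely,

$$(\rho_n+s-\Delta)_+\le\rho_n\mathbb I\{2\rho_n\ge\Delta\}+s\,\mathbb I\{\Delta\le2s\}.$$

Now use (a) and (2).

(c) Shrink $x$ until $n\pi(x)=u$. On the box below $x$ we have $\rho_n-\Delta\ge\rho(u)/2$, which gives both bounds. By (2), $m(s)\gtrsim s^p$ on $(0,1]$ for some $p$. Since $\operatorname{vol}\{\pi\le r\}\lesssim\sqrt r$, the set $\{\Delta\le s\}$ contains a point with $\pi(x)\gtrsim s^{2p}$. Take $u=n^c$ and $s=u^{-1/2}/2$ with $c<1/(1+p)$. □

The next lemma controls the noise and the design error together. Let

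$$\mathcal E(U)=|\xi(U)|+|\#U-n\operatorname{vol}U|+\Big|\Delta(U)-n\int_U\Delta\Big|,$$

$$\Xi_K(t)=\sup_U\ \{K\mathcal E(U)-\Delta(U)-t\,\#U\}\ \ge0.$$

**Lemma 3.** *For $K\ge1$ and $0\le t\le1$, we have $\mathbb E\,\Xi_K(t)\le C_KF(-t)$.*

*Proof.* For $k\in\{0,1,\dots\}^d$ let $Q_k=\prod_j[2^{-k_j-1},2^{-k_j})$. Put $u_k=n\operatorname{vol}Q_k$, $N_k=\#Q_k$ and $\delta_k=\sup_{Q_k}\Delta$. Let $Z_k=\sup_U\mathcal E(U\cap Q_k)$.

A lower set that meets $Q_k$ contains $Q_{k+\mathbf 1}$, on which $\Delta+t\ge c_k:=\delta_{k+2\cdot\mathbf 1}+t$. Therefore

$$\Xi_K(t)\le\sum_k(KZ_k-c_kN_{k+\mathbf 1})_+.$$

Let $q=1+1/\kappa$. We claim that

$$\mathbb E(KZ_k-c_kN_{k+\mathbf 1})_+\le C_K\,G(u_k)\min\{1,\rho(u_k)/c_k\}^q.\tag{7}$$

If $u_k<1$, this holds because $\mathbb EZ_k\lesssim u_k$, $\rho(u_k)\ge1$ and $c_k\le R+1$.

Suppose $u_k\ge1$. We have $\Delta=\int_0^R(1-\mathbb I\{\Delta\le r\})\,dr$, and each $U\cap\{\Delta\le r\}$ is a lower set. So the supremum of the third term of $\mathcal E$ is at most $2R$ times that of the second. By (6),

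$$\mathbb E(Z_k\mid N_k)\lesssim G(N_k)+|N_k-u_k|.$$

Replacing one observation in $Q_k$ changes $Z_k$ by at most $C(1+|\xi_i|+|\xi_i'|)$. By Burkholder's inequality, the conditional $L^p$ norm of $Z_k-\mathbb E(Z_k\mid N_k)$ is at most $C_p\sqrt{N_k}$. Thus $\|Z_k\|_p\le C_pG(u_k)$ for every $p$.

On the event $N_{k+\mathbf 1}\ge u_{k+\mathbf 1}/2$, use $(a-b)_+\le\min(a,a^{q+1}/b^q)$. By Cauchy–Schwarz, the complementary event contributes at most $C_KG(u_k)e^{-cu_k}$. Since $e^{-cu_k}\lesssim\rho(u_k)^q$ and $c_k\le R+1$, this proves (7).

On $Q_{k+2\cdot\mathbf 1}$ we have $\rho_n\asymp\rho(u_k)$ and $\Delta+t\le c_k$. So the sum of (7) over $k$ is at most $C_K$ times

$$n\int\rho_n\min\Big\{1,\frac{\rho_n}{\Delta+t}\Big\}^q\lesssim\sum_{j\ge0}2^{-jq}I_t(2^j)\lesssim F(-t),$$

by Lemma 2(a). □

**Lemma 4.** *Let $t\in[0,1]$, possibly depending on $n$, satisfy $F(-t)\ge\log^{d+1}n$. Then $F(-t)\lesssim_P\Phi(-t)$. If $d\ge3$ and $n$ is large, then*

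$$\mathbb P\{\Phi(-t)<cF(-t)\}\le CF(-t)^{-1/2}.$$

*Proof.* Fix a large $K$ and let $\mathcal D=\{k:\rho(u_k)\ge K(\delta_k+t)\}$. This set is closed under increasing any coordinate of $k$. Let $\mathcal K$ be its set of minimal elements, and put $S=\sum_{k\in\mathcal K}G(u_k)$.

By (3), $\sum_{k'\ge k}G(u_{k'})\lesssim G(u_k)$, so $S\gtrsim\sum_{k\in\mathcal D}G(u_k)$. If some $x\in Q_k$ has $\rho_n(x)\ge K(\Delta(x)+t)$, then $k+\mathbf 1\in\mathcal D$. Hence $S\gtrsim I_t(1/K)\ge c_KF(-t)$.

Let $d\ge2$. Put $W=\bigcup_{k\in\mathcal D}Q_k$ and $W_0=\bigcup_{k\in\mathcal D\setminus\mathcal K}Q_k$. Points in different boxes indexed by $\mathcal K$ are incomparable. We may therefore choose a relatively lower subset of each such box freely, and their union with $W_0$ is a lower set. This shows that

$$\Phi(-t)\ge T:=\sum_{k\in\mathcal K}\sup_U\xi(U\cap Q_k)+\xi(W_0)-\Delta(W)-t\,\#W.$$

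The boxes with $u_k<1$ contribute $O(\log^{d-1}n)$ to $S$. The set $W$ is covered by the boxes $\prod_j(0,2^{-k_j})$ with $k\in\mathcal K$, on which $\Delta+t\le\rho(u_k)/K$. By (6),

$$\mathbb ET\ge c(S-C\log^{d-1}n)-2^dS/K\ge cS/2$$

for a suitable fixed $K$ and large $n$.

Deleting observation $i$ changes $T$ by at most $(|\xi_i|+R+1)\mathbb I\{x_i\in W\}$. The Efron–Stein inequality gives

$$\operatorname{Var}T\lesssim\sum_{k\in\mathcal K}u_k\le S/\rho(u),\qquad\text{where }G(u)=S.$$

So $\operatorname{Var}T/S^2\lesssim u/G(u)^2$. This tends to zero for $d=2$, and is at most $S^{-1/2}$ for $d\ge3$. Chebyshev's inequality proves both claims.

If $d=1$, then $\mathcal K=\{k\}$ and $S=\sqrt{u_k}\to\infty$. The largest $\xi(U)$ over $U\subset W$ is the maximum of a Gaussian random walk with $(2+o_P(1))u_k$ steps. Given $\eta>0$, it exceeds $c_\eta S$ with probability at least $1-\eta$, where $c_\eta$ does not depend on $K$. The cost $\Delta(W)+t\,\#W$ has mean at most $2S/K$. Choose $K$ large in terms of $\eta$ and apply Markov's inequality. □

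**Lemma 5.**

*(a) With probability tending to one, for all $\tau\in[0,1]$ and $\tau\le s\le2R+2$,*

$$c\,ns\,m(s)-\Xi_2(\tau)-C\log n\ \le\ \Phi(s)\ \le\ C\,ns\,m(s)+\Xi_2(\tau)+C\log n.$$

*(b) If $s\in[-1,1]$, possibly depending on $n$, satisfies $F(s)\ge n^c$, then $\Phi(s)\asymp_PF(s)$.*

*Proof.* (a) Let $\nu(r)=\#\{\Delta\le r\}$. For $s\ge\tau$, every $U$ satisfies $2|\xi(U)|\le\Delta(U)+s\,\#U+\Xi_2(\tau)$. Using $U=\{\Delta\le s/6\}$ for the lower bound, we get

$$\tfrac s4\,\nu(s/6)-\Xi_2(\tau)\le\Phi(s)\le\tfrac{3s}2\,\nu(3s)+\Xi_2(\tau).$$

Bernstein's inequality at $n$ quantiles shows that, with probability tending to one,

$$nm(r)/2-C\log n\le\nu(r)\le2nm(r)+C\log n\quad\text{for all }r.$$

Now apply (2).

(b) For $s\le0$, combine $\Phi(s)\le\Xi_1(-s)$ with Lemmas 3 and 4. In particular $\Xi_2(0)\lesssim_PF(0)\asymp_P\Phi(0)$, since $F(0)\ge n^c$ by Lemma 2(c). For $s>0$, use (a) with $\tau=0$, the inequality $\Phi(s)\ge\Phi(0)$, and Lemma 2(b). □

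### 2.3. Proof of Theorem 1

By symmetry between the ends, assume $t:=s_n\ge0$. Then $\lambda_n\ge F_+(0)\ge n^c$. Also $t\to0$, because $nt\,m_+(t)\lesssim F_-(-t)=o(n)$.

For $\lambda>0$ put $s_+=\sup f-b_\lambda$ and $s_-=a_\lambda-\inf f$. By (1) and (5), $\Phi_\pm(s_\pm)=\lambda$. Moreover $b_\lambda-a_\lambda=R-s_+-s_-$. Write $U_\pm$ for the maximizing sets, so that $ds_\pm/d\lambda=1/\#U_\pm$ almost everywhere. Both losses are absolutely continuous, and almost everywhere on $(0,\lambda_{\max})$,

$$\frac{L'}2=\sum_\pm\frac{s_\pm\#U_\pm-\Delta_\pm(U_\pm)}{\#U_\pm},\qquad \frac{\tilde L'}2=\sum_\pm\frac{n}{\#U_\pm}\int_{U_\pm}(s_\pm-\Delta_\pm).\tag{8}$$

The statements below hold with probability tending to one.

*Small penalties.* Let $\underline\lambda=\min\{\Phi_+(t),\Phi_-(-4t)\}$. By Lemmas 2(a) and 5(b), $\underline\lambda\asymp_P\lambda_n$. For $\lambda<\underline\lambda$ we have $s_+<t$ and $s_-<-4t$. Thus $\lambda<\lambda_{\max}$ and $L'\le2(s_++s_-)<0$.

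For the other loss, $\tilde L'\le2(w_+s_++w_-s_-)$, where $w_\pm=n\operatorname{vol}U_\pm/\#U_\pm$. If $\lambda<\min\{\Phi_+(0),\underline\lambda/2\}$, both $s_\pm$ are negative and $\tilde L'\le0$.

On the rest of $(0,\underline\lambda)$ we have $\lambda\ge n^c$. Since $\lambda\le\#U_\pm(1+\max_i|\varepsilon_i|)$, both sets contain at least $n^{c/2}$ points. Lemma 3, applied to $\Xi_K(1)$ with $K=4(R+1)$, gives

$$|\#U-n\operatorname{vol}U|\le\#U/4+O_P(\log^{d-1}n)$$

uniformly in $U$. So $w_\pm\in[1/2,2]$ and $\tilde L'<0$. Hence $\lambda^*\ge\underline\lambda$ for either loss.

*Large penalties.* Set $\tau=0$ at the upper end and $\tau=t$ at the lower end, so that $F(-\tau)\le\lambda_n$ at both. By Lemma 5(a) and (2), there is a constant $C_1\ge1$ with

$$\Phi(2s)\le C_1\{\Phi(s)+\Xi_2(\tau)+\log n\}\qquad(\tau\le s\le R+1).\tag{9}$$

Put $\eta=1/(12C_1)$ and $K=1+(R+1)/\eta$. Let $\overline\lambda$ be the largest of $\Phi_+(t)$ and the two values of $\Xi_K(\tau)+\log n$. By Lemmas 3 and 5(b), $\overline\lambda\lesssim_P\lambda_n$.

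Take $\overline\lambda<\lambda<\lambda_{\max}$. Then $s_+>t$. Also $s_->-t$, because $\Phi_-(-t)\le\Xi_K(t)$. Since $s_++s_-<R$, both $|s_\pm|\le R+1$.

At either end, the maximizing set satisfies $\Delta(U)=\xi(U)+s\,\#U-\lambda$. Substituting this into the definition of $\Xi_K(\tau)$, which is less than $\lambda$, gives

$$(K-1)\,\mathcal E(U)\le(s+\tau)\,\#U.$$

The term of this end, in either sum of (8), is therefore at least

$$\frac{\lambda-(R+1)\mathcal E(U)}{\#U}\ \ge\ \frac\lambda{\#U}-\eta(s+\tau).$$

If $s>\tau$, then (9) gives $s\,\#U\le\Phi(2s)-\Phi(s)\le2C_1\lambda$, so the term is at least $4\eta s$. If $s\le\tau$, which can happen only at the lower end, the term exceeds $-2\eta t$. Both sums in (8) are thus at least $4\eta s_+-2\eta t>0$. Hence $\lambda^*\le\overline\lambda$. □

## 3. Properties of the optimal penalty

We now consider how much the optimal penalty gains, and what equation (4) says for specific functions.

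### 3.1. The gain over isotonic regression

Let $v_\lambda=z-g_\lambda$ be the part that is clipped. It is constant on the level sets of $z$, and so orthogonal to $y-z$. Hence

$$D(\lambda):=L(0)-L(\lambda)=2\langle\varepsilon,v_\lambda\rangle-\|v_\lambda\|^2.\tag{10}$$

From now on $\lambda^*$ minimizes $L$, and we write $D^*=D(\lambda^*)$ and $V^*=\|v_{\lambda^*}\|^2$.

Since $v_\lambda\in\mathcal M$, (10) shows that $D^*$ is at most the squared norm of the projection of $\varepsilon$ on $\mathcal M$. For $d\le2$ this has polylogarithmic mean [8], so a polynomial gain requires $d\ge3$. In that case define

$$\Gamma_n=\min_{s\in\mathbb R}\ \Big\{n\int(\rho_n+s-\Delta_+)_+^2+n\int(\rho_n-s-\Delta_-)_+^2\Big\}.$$

Differentiating shows that the minimum is attained at $s_n$. The next result is proved in the Appendix.

**Theorem 6.** *Assume (2) and $d\ge3$. Then $D^*\asymp_P\Gamma_n$ and $V^*\lesssim_P\Gamma_n$. Moreover, $\Gamma_n\ge n^c$ for some $c>0$ and all large $n$.*

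### 3.2. Explicit rates

Call an end *regular* if $\Delta(x)\asymp\|x\|_\infty$. This holds if $f$ has continuous positive partial derivatives near the corresponding corner of the closed cube.

**Corollary 7.** *Assume (2), and let $d_*=\max(d,2)$.*

*(a) Suppose $m_\pm(s)=s^{p_\pm+o(1)}$ as $s\to0$, and let $p=\max(p_+,p_-)$. Then*

$$\lambda_n=n^{\frac{d_*-1}{d_*+p}+o(1)},\qquad\text{and for }d\ge3,\quad\Gamma_n=n^{\frac{d-2}{d+p}+o(1)}.$$

*(b) If both ends are regular, $\lambda_n$ has the order given in the first row of the table in Section 1. For $d\ge3$, $\Gamma_n\asymp n^{(d-2)/(2d)}$.*

*(c) If $f$ attains both extremes on sets of positive volume, then $\lambda_n\asymp G(n)$.*

*(d) For the product function $f=\pi$, used in the simulations of [11], and $d\ge3$,*

$$\lambda_n\asymp n^{(d-1)/(2d)}(\log n)^{(d^2-1)/(2d)}.$$

*Proof.* For every $s$, the number $\lambda_n$ lies between $F_+(s)$ and $F_-(-s)$. Also $\Gamma_n\ge\min_\pm n\int(\rho_n-\Delta_\pm)_+^2$.

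(a) Let $s=n^{-1/(d_*+p)}$, so that $ns^p=s^{-d_*}$. Since $\operatorname{vol}\{\pi\le r\}=r^{1+o(1)}$, each end has a point with $\Delta(x)\le s$ and $n\pi(x)\ge s^{-d_*}n^{-o(1)}$. Lemma 2(c) with $u=\min\{n\pi(x),(2s)^{-d_*}\}$ gives both lower bounds.

For the upper bounds, say $p=p_+$. Then

$$(\rho_n-s-\Delta_-)_+\le\rho_n\mathbb I\{\rho_n\ge s\},$$

$$(\rho_n+s-\Delta_+)_+\le2\rho_n\mathbb I\{\rho_n\ge s\}+2s\,\mathbb I\{\Delta_+\le2s\}.$$

After multiplication by $n$, the right sides have integrals at most $s^{1-d_*}n^{o(1)}$. For $d\ge3$, their squares have integrals at most $s^{2-d}n^{o(1)}$.

(b) Suppose $\Delta\ge c\|x\|_\infty$. Let $r$ solve $\rho(nr^d)=cr$, and put $u=nr^d$. Lemma 2(c), at a small multiple of $r\mathbf 1$, gives lower bounds of orders $G(u)$ and $u\rho(u)^2$.

For matching upper bounds, substitute $x=rw$. By (3), the inequality $\rho_n\ge\Delta$ forces $\pi(w)=e^{-a}$ with $a\ge0$, and $\|w\|_\infty\le e^{a/2}$. On this region the volume element, integrated over $\pi(w)=e^{-a}$, is at most $Ca^{d-1}e^{-a}da$. Since $\rho_n\le\rho(u)e^{a/2}$ there, $F(0)\lesssim G(u)$. For $d\ge3$ we have $\rho_n^2=\rho(u)^2e^{2a/d}$, so $\Gamma_n\lesssim u\rho(u)^2$.

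Finally, $r\asymp n^{-1/3}$, $n^{-1/4}(\log n)^{3/8}$ and $n^{-1/(2d)}$ in the three cases. Substitute these in $G(u)\asymp nr^{d+1}$ and $u\rho(u)^2\asymp nr^{d+2}$.

(c) Lemma 2(c) applies with $u\asymp n$, and $F_\pm(0)\le n\int\rho_n\lesssim G(n)$.

(d) Take $s=(n^{-1}\log^{d-1}n)^{1/(2d)}$. The upper end is regular, so $F_+(s)\asymp ns^{d+1}$ by Lemma 2(b) and the calculation in (b). At the lower end, $\Delta_-=\pi\le s$ wherever $\rho_n\ge s$. Hence

$$F_-(-s)\asymp n\int\rho_n\mathbb I\{\rho_n\ge s\}\asymp s^{1-d}\log^{d-1}n=ns^{d+1}.\qquad\square$$

By part (a), the exponent depends on $f$ only through the thinner of the two tails of the distribution of $f(x_i)$. It exceeds $1/2$ exactly when $p<d-2$. For example, if $f$ depends on $p\ge1$ of the covariates and is regular in those, the exponent exceeds $1/2$ exactly when at least three covariates are irrelevant. Whenever $p>0$, the usual Lasso level $G(n)$ is too large by a power of $n$.

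Although the gain grows polynomially, it is usually a vanishing part of the error.

**Corollary 8.** *In Corollary 7(a), let $d\ge3$ and $p>0$. Suppose $f$ has continuous positive partial derivatives on some open set. Then $\min_\lambda L(\lambda)/L(0)\to1$ in probability.*

*Proof.* Divide a fixed closed cube inside the open set into cells of side $h\asymp n^{-1/d}$. In each cell add to $f$ a rescaled copy of a fixed smooth bump, of height $ch$. Choose its sign to make its inner product with $\varepsilon$ nonnegative. For small $c$ the resulting function is nondecreasing, so its values $g$ at the design points lie in $\mathcal M$.

We have $\|g-\theta\|^2\lesssim nh^2$. The variable $\langle\varepsilon,g-\theta\rangle$ has mean of order $nh$ and, by the Efron–Stein inequality, variance $O(nh^2)$. Since $\|y-z\|\le\|y-g\|$,

$$2\langle\varepsilon,z-\theta\rangle\ge2\langle\varepsilon,g-\theta\rangle-\|g-\theta\|^2\gtrsim n^{1-1/d}$$

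with probability tending to one. Now $\langle\varepsilon,\theta\rangle=O_P(\sqrt n)$, and $\langle\varepsilon,z\rangle=\langle z-\theta,z\rangle\le\|z-\theta\|\,\|y\|$. It follows that $n^{1-2/d}\lesssim_PL(0)$. Compare this with Theorem 6 and Corollary 7(a). □

## 4. Choosing the penalty from the data

Oracle inequalities for tuning by unbiased risk estimation typically have a remainder at least of the order of the square root of the total risk, as in [9]. For a smooth function with regular ends, the proof of Corollary 8 shows that such a remainder is at least as large as the entire gain. We therefore need a bound that involves only the clipped part of the fit.

In this section the design is fixed, the partial order is arbitrary, and $\theta$ is any vector. The noise variance is known and equal to one.

The BIR path is piecewise linear, with knots $0=\mu_0<\dots<\mu_M=\lambda_{\max}$ that are computed by Algorithm 1 of [11]. On $[\mu_{k-1},\mu_k)$ the sets $A_k=\{i:z_i\le a_\lambda\}$ and $B_k=\{i:z_i\ge b_\lambda\}$ are constant. They are disjoint and increase with $k$. With $h_k=\mu_k-\mu_{k-1}$, equation (1) gives

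$$v_{\mu_j}=\sum_{k\le j}h_k\psi_k,\qquad\psi_k=\frac{\mathbf 1_{B_k}}{\#B_k}-\frac{\mathbf 1_{A_k}}{\#A_k}.$$

For $k\le l$ we have $\langle\psi_k,\psi_l\rangle=\|\psi_l\|^2$, and these norms decrease strictly. So the $\psi_k$ are linearly independent, and $M<n$. Call $(\psi_1,\dots,\psi_M)$ the *type* of $y$. Put

$$V_j=\|v_{\mu_j}\|^2,\qquad Y_j=\langle\varepsilon,v_{\mu_j}\rangle,\qquad D_j=D(\mu_j)=2Y_j-V_j.$$

**Lemma 9.** *Given the type, $(h_1,\dots,h_M)$ has density proportional to $\exp(-\|\sum_kh_k\psi_k-\theta\|^2/2)$ on $(0,\infty)^M$. For $j\le M$ and $\gamma<1$,*

$$\mathbb E\big[(1-\gamma)^j\exp(\gamma Y_j-\gamma^2V_j/2)\ \big|\ \text{type}\big]=1.\tag{11}$$

*Proof.* Write $y=r+\bar y\mathbf 1+\sum_kh_k\psi_k$. Here $r=y-z$ lies in the polar cone of $\mathcal M$ and is orthogonal to $\mathbf 1$ and to every $\psi_k$.

Replace $h$ by any positive vector $h'$, obtaining $y'$. Let $\psi(s)$ equal $\psi_1,\dots,\psi_M$ on consecutive intervals of lengths $h_1',\dots,h_M'$, and zero afterwards. The vector $g'=\bar y\mathbf 1+\int_\lambda^\infty\psi(s)\,ds$ lies in $\mathcal M$, is orthogonal to $r$, and satisfies

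$$y'-g'=r+\int_0^\lambda\psi(s)\,ds.$$

For $s<\lambda$, $g'$ is maximal where $\psi(s)>0$ and minimal where $\psi(s)<0$. So $\psi(s)$ is a subgradient of the range at $g'$, and $g'$ is the BIR fit of $y'$. Hence $y'$ has the same type as $y$, with step lengths $h'$.

The set of data vectors of a given type is therefore an orthogonal product with one factor $\{\sum_kh_k\psi_k:h>0\}$. This gives the density. Multiplying $h_1,\dots,h_j$ by $1-\gamma$ is a bijection of the orthant with Jacobian $(1-\gamma)^j$, and it sends $y$ to $y-\gamma v_{\mu_j}$. This change of variables gives (11). □

The conditioning refines the classical conditioning on the face of a cone [14]. The first derivative of (11) at zero is the analogue for BIR of the degrees of freedom formula for least angle regression [6]. The second derivative is an identity of second order Stein type [1].

Fix $\alpha\in(0,1)$ and let $\ell=\log(n/\alpha)$. Set $\hat D_0=0$ and

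$$\hat D_j=2j-V_j-\sqrt{\ell/j}\,(3j+V_j),\qquad1\le j\le M.$$

Let $\hat\jmath$ maximize $\hat D_j$, and take $\hat\lambda=\mu_{\hat\jmath}$. This is AIC with a safety margin. The idea of leaving a default estimator only when a lower confidence bound on the improvement is positive is that of Trippe et al. [16].

**Theorem 10.** *For every partial order and every $\theta$:*

*(a) With probability at least $1-\alpha$, we have $L(0)-L(\hat\lambda)\ge\hat D_{\hat\jmath}\ge0$.*

*(b) With probability at least $1-3\alpha$, we have in addition*

$$\hat D_{\hat\jmath}\ge D^*-15\sqrt{(D^*+V^*)\,\ell}-66\,\ell.$$

*In particular, in the setting of Theorem 6 with $\alpha=1/n$, both $D(\hat\lambda)/D^*$ and $\hat D_{\hat\jmath}/D^*$ tend to one in probability.*

*Proof.* We condition on the type. Let $\beta=\sqrt{\ell/j}$.

(a) Apply Markov's inequality to (11) with $\gamma=-\beta$, and use $\log(1+\beta)\ge\beta-\beta^2/2$. Except with probability $\alpha/n$,

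$$Y_j\ge j-\beta(j+V_j)/2-\ell/\beta.$$

This is the inequality $D_j\ge\hat D_j$. A union bound over $j$ proves (a).

(b) Now take $\gamma=\min(\beta,1/4)$ and use $\log(1-\gamma)\ge-\gamma-\gamma^2$. Except with probability $\alpha$, for all $j\ge1$,

$$Y_j\le j+\gamma j+\gamma V_j/2+\ell/\gamma.\tag{12}$$

Consider an index with $D_j\ge0$, so that $V_j\le2Y_j$. If $j\le16\ell$, then (12) gives $Y_j\le32\ell$ and hence $D_j\le64\ell$. If $j>16\ell$, it gives $V_j\le4j$, and then

$$D_j\le\hat D_j+\beta(7j+2V_j)\le\hat D_j+15\sqrt{j\ell}.$$

In this second case $D_j\ge\hat D_j\ge\frac54(j-V_j)$, so $j\le D_j+V_j$. In both cases,

$$\hat D_{\hat\jmath}\ge D_j-15\sqrt{(D_j+V_j)\ell}-64\ell.\tag{13}$$

It remains to move $\lambda^*$ to a knot. Suppose $\mu_{k-1}<\lambda^*<\mu_k$. Let $e=\psi_k/\|\psi_k\|$, $H=h_k\|\psi_k\|$ and $\zeta=\|g_{\mu_{k-1}}-g_{\lambda^*}\|\le H$. Optimality gives $\langle g_{\lambda^*}-\theta,e\rangle=0$. Therefore $D_{k-1}=D^*-\zeta^2$, and

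$$\zeta=\langle g_{\mu_{k-1}}-\theta,e\rangle\le\langle z-\theta,e\rangle=\langle\varepsilon,e\rangle.$$

For fixed $k$, condition also on the other step lengths. By Lemma 9, $H$ is then a $N(\omega,1)$ variable conditioned to be positive, for some $\omega$, and $\langle\varepsilon,e\rangle=H-\omega$. Whatever the sign of $\omega$, we have $\mathbb P\{\min(H,H-\omega)>a\}\le\exp(-a^2/2)$ for $a>0$. A union bound over $k$ gives $\zeta^2\le2\ell$, except with probability $\alpha$.

There is thus a knot with $D^*-2\ell\le D_j\le D^*$ and $V_j\le V^*$. If $D_j\le0$, then (b) is immediate. Otherwise it follows from (13).

The last statement follows from Theorem 6, since $D^*+V^*\asymp_PD^*\asymp_P\Gamma_n\ge n^c$. □

## 5. Discussion and conclusion

The optimal range penalty is governed by the two extremes of the regression function, and equation (4) gives its order in every fixed dimension. For regular functions its exponent is $1/3,\ 1/4,\ 1/3,\ 3/8,\ 2/5,\dots$ as $d=1,2,3,4,5,\dots$. It is smallest in the plane and approaches $1/2$ from below. This agrees with the slow growth reported in [11], although that particular experiment also has binary covariates and is not covered by our theorem.

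The results also clarify what BIR does for large samples. Under the conditions of Corollary 8 it is a boundary correction: it removes a polynomially growing amount of error but leaves the leading term unchanged. Theorem 10 shows that this smaller amount can still be estimated consistently and almost fully recovered.

We have determined orders of magnitude, not limiting constants, and our constants depend on $d$. The results therefore do not rule out large relative improvements when $d$ is comparable to $\log n$. Theorem 10 remains valid in that regime, but the analogue of (4) there is open.

## Appendix

### Proof of Theorem 6

We keep the notation $t=s_n\ge0$, $\tau$ and $s_\pm$ of Section 2.3. By Fubini's theorem,

$$\Gamma_n=2\int_{-\infty}^{t}F_++2\int_{-\infty}^{-t}F_-.$$

Lemma 2(c) gives $\Gamma_n\ge n^c$, so polylogarithmic terms are negligible. Lemma 2(b) gives

$$\Gamma_n\ge tF_+(t/2)\gtrsim t\lambda_n.\tag{14}$$

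*Lower bound.* Let $\mu=\min\{\Phi_+(t),\Phi_-(-t)\}$. Then $b_\mu-a_\mu\ge R$, so $\mu\le\lambda_{\max}$ and

$$\langle g_\mu-\theta,v_\mu\rangle\ge\mu(b_\mu-a_\mu-R)\ge0.$$

It follows that

$$D^*\ge D(\mu)\ge\|v_\mu\|^2=J_+(\mu)+J_-(\mu),\qquad J_\pm(\lambda):=2\int_{-\infty}^{s_\pm(\lambda)}\Phi_\pm.$$

We have $J'(\lambda)=2\lambda/\#U$, and $\#U$ is nondecreasing in $\lambda$. So $J(\lambda)/\lambda^2$ is nonincreasing. By Lemma 5(b), the quantities $\mu$, $\Phi_+(t)$ and $\Phi_-(-t)$ are all $\asymp_P\lambda_n$. Hence

$$\int_{-\infty}^t\Phi_++\int_{-\infty}^{-t}\Phi_-\ \lesssim_P\ D^*.\tag{15}$$

Apply the probability bound of Lemma 4 at the $O(\log n)$ dyadic points of $[1/n,1]$, and use monotonicity and Lemma 2(a) between them. With probability tending to one,

$$\Phi(-r)\ge cF(-r)-C\log^{d+1}n\qquad\text{for all }r\in[1/n,1].$$

The integral of $F$ over $[-1/n,0]$ is $O(1)$. Over $(-\infty,-1]$ it is at most $n\int\rho_n^2\mathbb I\{\rho_n\ge1\}\lesssim\log^{d-1}n$. Finally, Lemmas 2(b) and 5(b) give

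$$\int_0^tF_+\lesssim tF_+(t/2)\lesssim_Pt\,\Phi_+(t/2)\le2\int_0^t\Phi_+.$$

Together with (15), these bounds show that $\Gamma_n\lesssim_PD^*$.

*Upper bound.* Evaluate $s_\pm$ at $\lambda^*$. By (10),

$$D^*+V^*=2\langle\varepsilon,v_{\lambda^*}\rangle=2\sum_\pm\int_{-\infty}^{s_\pm}\xi(U_r)\,dr.$$

It suffices to bound each integral by $O_P(\Gamma_n)$. Fix an end and write $s$ for its value of $s_\pm$. Since $\Phi(r)\ge0$,

$$\Delta(U_r)\le\xi(U_r)+r\,\#U_r.\tag{16}$$

For $r\le0$, this gives $0\le\xi(U_r)\le\Xi_2(|r|)$. The set $U_r$ contains no design points when $r<-\max_i|\varepsilon_i|$. So the range $r<-1$ contributes at most $\Xi_2(1)\max_i|\varepsilon_i|=O_P(\log^dn)$. By Lemma 3, the contribution of $-1\le r\le-\tau$ has mean at most $C\int_{-1}^{-\tau}F\le C\Gamma_n$.

For $r>-\tau$, (16) and the definition of $\Xi_2(\tau)$ give

$$\xi(U_r)\le(r+\tau)\,\#U_r+\Xi_2(\tau).$$

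Since $\int_{-\infty}^s\#U_r\,dr=\lambda^*$, this last range contributes at most

$$(s+\tau)_+\{\lambda^*+\Xi_2(\tau)\}=(s+\tau)_+\,O_P(\lambda_n),$$

by Theorem 1 and Lemma 3. If $s\le t$, we are done by (14). It remains to show that $s\lambda_n\lesssim_P\Gamma_n$ when $s>t$.

With probability tending to one, $\lambda^*>\Phi_\pm(-1)$. Then both $s_\pm>-1$, and hence $s\le R+1$. Lemma 5(a) now gives $ns\,m(s)\le B\lambda_n$ for some random $B\ge1$ with $B=O_P(1)$.

Consider the region $\{\rho_n\ge2(\Delta+\tau)\}$ and any $\sigma>0$. Where $\rho_n\le\sigma$ we have $\Delta\le\sigma$. Where $\rho_n>\sigma$ we have $\rho_n\le4(\rho_n-\Delta-\tau)^2/\sigma$. By Lemma 2(a),

$$F(-\tau)\lesssim I_\tau(1/2)\le n\sigma\,m(\sigma)+4\Gamma_n/\sigma.$$

At the lower end, $\lambda_n=F(-\tau)$. At the upper end, Lemma 2(b) gives $\lambda_n\lesssim F(0)+nt\,m(t)$, and $nt\,m(t)\le Bt\lambda_n/s\lesssim B\Gamma_n/s$ by (14). Taking $\sigma=\eta s$ with $0<\eta\le1$, we obtain at either end

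$$\lambda_n\le C\Big(\eta B\lambda_n+\frac{\Gamma_n}{\eta s}+\frac{B\Gamma_n}{s}\Big),$$

where we may assume $C\ge1$. The choice $\eta=1/(2CB)$ gives $s\lambda_n\lesssim B\Gamma_n$, as required. □

## References

[1] Bellec, P. C. and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics 49*.

[2] Bühlmann, P. and S. van de Geer (2011). *Statistics for High-Dimensional Data*. Springer.

[3] Chatterjee, S., A. Guntuboyina, and B. Sen (2018). On matrix estimation under monotonicity constraints. *Bernoulli 24*.

[4] Chen, X., Q. Lin, and B. Sen (2020). On degrees of freedom of projection estimators with applications to multivariate nonparametric regression. *Journal of the American Statistical Association 115*.

[5] Dudley, R. M. (1999). *Uniform Central Limit Theorems*. Cambridge University Press.

[6] Efron, B., T. Hastie, I. Johnstone, and R. Tibshirani (2004). Least angle regression. *Annals of Statistics 32*.

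[7] Han, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. *Annals of Statistics 49*.

[8] Han, Q., T. Wang, S. Chatterjee, and R. J. Samworth (2019). Isotonic regression in general dimensions. *Annals of Statistics 47*.

[9] Kneip, A. (1994). Ordered linear smoothers. *Annals of Statistics 22*.

[10] Leighton, T. and P. Shor (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica 9*.

[11] Luss, R. and S. Rosset (2017). Bounded isotonic regression. *Electronic Journal of Statistics 11*, 4488–4514.

[12] Pal, J. K. (2008). Spiking problem in monotone regression: penalized residual sum of squares. *Statistics & Probability Letters 78*.

[13] Rhee, W. T. and M. Talagrand (1988). Exact bounds for the stochastic upward matching problem. *Transactions of the American Mathematical Society 307*.

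[14] Robertson, T., F. T. Wright, and R. L. Dykstra (1988). *Order Restricted Statistical Inference*. Wiley.

[15] Shor, P. W. (1986). The average-case analysis of some on-line algorithms for bin packing. *Combinatorica 6*.

[16] Trippe, B. L., S. K. Deshpande, and T. Broderick (2023). Confidently comparing estimates with the c-value. *Journal of the American Statistical Association*.

[17] Woodroofe, M. and J. Sun (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. *Statistica Sinica 3*.

[18] Wu, J., M. C. Meyer, and J. D. Opsomer (2015). Penalized isotonic regression. *Journal of Statistical Planning and Inference 161*.
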